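# The sharp win-rate curve for best-of-n sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Beirami et al. conjectured a bound on the win rate of best-of-n sampling in terms of its Kullback–Leibler divergence from the reference distribution, and Goyal refuted it at every budget. This note determines the sharp replacement curve, for finite reference distributions with distinct rewards and half credit for ties. For a target win rate in $[(n-1)/n,\,n/(n+1))$, the infimum of the divergence over all budgets is approached at budget $n$. It follows a power law with exponent $n/(n+1)$. Each piece of the curve contains one constant, which is given by a variational formula, in closed form for $n=2,3$, and asymptotically for large $n$. The least additive correction that makes the conjecture true is about $0.0079$ nats. As $n\to\infty$, the largest violation at budget $n$ is asymptotic to $5/(2e^2n^22^n)$. For fixed $n$ and reference probabilities at most $\delta\to0$, it has order $\delta^2$, or $\delta^2\log(1/\delta)$ when $n=2$.

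## 1 The conjectured curve

Consider $k$ responses to one prompt, listed in strictly increasing order of reward, with reference probabilities $p_i>0$. Write $F_0=0$ and $F_i=p_1+\dots+p_i$. At an integer budget $n\ge2$, best-of-n selects response $i$ with probability $q_i=F_i^n-F_{i-1}^n$. Its win rate and divergence, in nats, are

$$W=\sum_iq_i\frac{F_{i-1}+F_i}2,\qquad D=\sum_iq_i\log\frac{q_i}{p_i}.$$

Since $q$ stochastically dominates $p$, we have $W\ge1/2$. Conjecture 7.2 of Beirami et al. [2] is equivalent to

$$D\ge\ell(W),\qquad \ell(w)=\log\frac w{1-w}+\frac1w-2.$$

The function $\ell$ is increasing and convex on $[1/2,1)$. Put

$$w_n=\frac n{n+1},\qquad D_n=\ell(w_n)=\log n-\frac{n-1}n,\qquad L_n=\ell'(w_n)=\frac{(n-1)(n+1)^2}{n^2}.$$

Goyal [4] proved that the conjecture fails at every budget, even under a cap $p_i\le\delta$. His proof gives $\ell(W)-D>3a^n/32$ with $a=\min\{\delta,1/(8(n+1))\}$. He left the sharp curve undetermined. Theorem 1 gives that curve. Theorem 2 gives the largest possible violation. Theorem 3 gives its asymptotics in the budget and in the cap.

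The proofs use intervals. Let $f(x)=nx^{n-1}$ on $[0,\infty)$. For $0\le u<v$, let $\bar f=(v^n-u^n)/(v-u)$ and

$$\kappa(u,v)=\int_u^vf\log\frac f{\bar f}\,dx\ge0,\qquad \omega(u,v)=\int_u^v\Big(x-\frac{u+v}2\Big)f\,dx>0.$$

A *family* is a finite set of such intervals with disjoint interiors. Let $K$ and $\Omega$ be the sums of $\kappa$ and $\omega$ over the family. For the intervals $[F_{i-1},F_i]$,

$$D=D_n-K,\qquad W=w_n-\Omega. \tag{1}$$

Any family in $[0,1]$ can be completed to a partition by short intervals. The resulting changes in $K$ and $\Omega$ can be made arbitrarily small, since $f$ and $f\log f$ are uniformly continuous there.

Dilation by $c$ multiplies $K$ by $c^n$ and $\Omega$ by $c^{n+1}$. Together with $D\ge0$, this shows that a family in $[0,x]$ has $K\le D_nx^n$. Define

$$A_n=\sup(K-\Omega), \tag{2}$$

where the supremum runs over all families in $[0,\infty)$. Dilation gives

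$$\sup(K-\lambda\Omega)=A_n\lambda^{-n}\qquad(\lambda>0). \tag{3}$$

## 2 The sharp curve

**Theorem 1.** *Let $n\ge2$ and $w_{n-1}\le w<w_n$. Over all integer budgets $N\ge2$ and all finite reference distributions with $W\ge w$, the infimum of $D$ is*

$$\psi_n(w)=D_n-(n+1)A_n^{1/(n+1)}\Big(\frac{w_n-w}n\Big)^{n/(n+1)}.$$

*It is approached with $N=n$. The first two pieces are*

$$\psi_2(w)=D_2\big(1-(4-6w)^{2/3}\big),\qquad \psi_3(w)=D_3\big(1-(3-4w)^{3/4}\big).$$

The proof has three parts. Lemmas 1 and 2 locate the useful intervals and bound $A_n$. Lemma 3 shows that budget $n$ approaches $\psi_n$ on the whole stated range. Lemmas 4 and 5 show that no larger budget does better. Throughout, set

$$\lambda_2=4D_2,\qquad\lambda_3=3D_3,\qquad\lambda_n=\frac{n-1}2+\frac9{4n}\quad(n\ge4).$$

**Lemma 1.** *For $0<h\le1$, let $r=(1-(1-h)^n)/(nh)$. Then*

$$-\log r\le(1-r)(1+\lambda_nh/2).$$

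*Proof.* For $n=2$, we have $-\log r/(1-r)-1=\sum_{j\ge1}(h/2)^j/(j+1)$. This convex function vanishes at $0$ and equals $\lambda_2/2$ at $1$, which proves the claim.

For $n=3$, we have $r=1-h+h^2/3$. Put $\beta=\lambda_3/2\in(1/2,2/3)$ and $g(h)=(1-r)(1+\beta h)+\log r$. Then $g(0)=g(1)=0$ and

$$\frac{r\,g'(h)}h=\beta(2-h)r-\Big(1-\frac{2h}3\Big)\Big(1-\frac h3\Big).$$

The right side is positive at $0$ and negative at $1$. Its second derivative is at least $4\beta/3-4/9>0$, so it changes sign once. Thus $g$ rises and then falls, and $g\ge0$.

Let $n\ge4$. For $x\ge1$,

$$3\log x\le(1-x^{-3})\frac{3x-1}2.$$

Indeed, the right side minus the left vanishes at $1$ and has derivative $3(x-1)^3(x+1)/(2x^4)$. Take $x=r^{-1/3}$. It then suffices to prove $hr\ge h(1+s)^{-3}$, where $s=\lambda_nh/3$. Both sides vanish at $h=0$, so it suffices to prove the differentiated inequality

$$(1-h)^{n-1}\ge(1-2s)(1+s)^{-4}.$$

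This is trivial for $s\ge1/2$. If $s<1/2$, then $h<1$, because $\lambda_n>3/2$. Both sides equal one at $h=0$. Comparison of logarithmic derivatives reduces the claim to

$$\frac{n-1}{1-h}\le\frac{2\lambda_n(1-s)}{(1-2s)(1+s)}.$$

This rearranges to $(2n+4)s^2-(6+\frac9{2n})s+\frac9{2n}\ge0$. The discriminant is $81/(4n^2)-18/n<0$. □

**Lemma 2.** *The supremum in (2) can be restricted to families in $[0,\lambda_n]$, and*

$$\frac{\lambda_n^{n+1}}{n^2(n+1)}\le A_n\le\frac{(n-1)\lambda_n^{n+1}}{2n(n+1)}. \tag{4}$$

*The upper bound is an equality for $n=2,3$.*

*Proof.* Put $h=1-u/v$, so that $\bar f=rf(v)$ with $r$ as in Lemma 1. Differentiation gives

$$\partial_v(\kappa-\lambda\omega)=f(v)\Big[-\log r-(1-r)\Big(1+\frac{\lambda(v-u)}2\Big)\Big]. \tag{5}$$

For $\lambda=1$, Lemma 1 bounds this by $f(v)h(1-r)(\lambda_n-v)/2$. Hence cutting a family off at $\lambda_n$ does not decrease $K-\Omega$. Since $h(1-r)\le(n-1)/n$, integration gives

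$$K-\Omega\le\frac{n-1}{2n}\int_0^{\lambda_n}f(x)(\lambda_n-x)\,dx.$$

This is the upper bound in (4).

For the lower bound, first take the single interval $[0,\mu_n]$, where $\mu_n=2nD_n/(n-1)$. Since $\kappa(0,v)=D_nv^n$ and $\omega(0,v)=(n-1)v^{n+1}/(2(n+1))$, it gives

$$A_n\ge\frac{(n-1)\mu_n^{n+1}}{2n(n+1)}.$$

For $n=2,3$, we have $\mu_n=\lambda_n$, which settles these cases. For $n=4,\dots,8$, the numbers $\mu_n$ exceed $1.69,\ 2.02,\ 2.30,\ 2.54,\ 2.75$, respectively. In each case $\mu_n>0.72\lambda_n$ and $\binom n2(0.72)^{n+1}>1$. This proves (4) for $n\le8$.

Larger budgets need many intervals. For $t>0$, let $\kappa_t$ and $\omega_t$ belong to $[e^{-t},e^t]$, which has $f$-mass $m_t=2\sinh nt$. Direct integration gives

$$\omega_t=\frac{n-1}{n+1}\sinh(n+1)t-\sinh(n-1)t\ge\frac23n(n-1)t^3, \tag{6}$$

where the inequality keeps the first term of a series with positive coefficients. Put

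$$b_j=\frac{t^2}{\pi^2j^2},\qquad\theta_j=\frac{b_j}{(1+b_j)(1+n^2b_j)}\qquad(j\ge1).$$

Euler's product for $\sinh$ and its logarithmic derivative give

$$\frac{\omega_t}{m_t}=\frac{\sinh t}{n+1}(n\coth nt-\coth t)=2(n-1)\frac{\sinh t}t\sum_j\theta_j, \tag{7}$$

$$\frac{\kappa_t}{m_t}=\frac{n-1}n(nt\coth nt-1)-\log\frac{\sinh nt}{n\sinh t}=\sum_j\Big(\frac{2n(n-1)b_j}{1+n^2b_j}-\log\frac{1+n^2b_j}{1+b_j}\Big). \tag{8}$$

Apply $\log\xi\le(\xi-\xi^{-1})/2$, valid for $\xi\ge1$, to each summand:

$$\frac{\kappa_t}{m_t}\ge(n-1)^2\sum_j\theta_j\Big(1-\frac{n^2+2n-1}2\,b_j\Big). \tag{9}$$

The ratio $\theta_j/b_j$ is a decreasing function of $b_j$. Chebyshev's sum inequality therefore gives $\sum\theta_jb_j/\sum\theta_j\le\sum b_j^2/\sum b_j=t^2/15$. Since $1-t^2/6\le t/\sinh t\le1$, we obtain

$$R_t:=\frac{2\kappa_t}{(n-1)\omega_t}\ge1-\frac{n^2+2n+4}{30}\,t^2. \tag{10}$$

Put $c_*=\kappa_t/\omega_t$. For $\tau\in[0,1]$, take the intervals $[ce^{-t},ce^t]$ with $c=c_*e^{-2t(j+\tau)}$ and $j=0,1,\dots$. They are adjacent. Each contributes $c^n(\kappa_t-c\omega_t)\ge0$, and every partial sum is at most $A_n$. Averaging over $\tau$ and using (6) gives

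$$A_n\ge\frac1{2t}\int_0^{c_*}c^{n-1}(\kappa_t-c\omega_t)\,dc=\frac{\omega_tc_*^{n+1}}{2t\,n(n+1)}\ge\frac{(n-1)t^2}{3(n+1)}\Big(\frac{(n-1)R_t}2\Big)^{n+1}.$$

Choose $t^2=30/((n+2)(n^2+2n+4))$. Then $R_t^{n+1}\ge1/e$ by (10), and so

$$\frac{n^2(n+1)A_n}{\lambda_n^{n+1}}\ge\frac{10n^2(n-1)}{(n+2)(n^2+2n+4)}\exp\Big(-1-\frac{9(n+1)}{2n(n-1)}\Big).$$

Both factors increase with $n$. At $n=9$, their product exceeds $5.7e^{-13/8}>1$. □

The following consequences of (4) are used below:

$$A_3<0.235,\qquad A_4<2.8,\qquad A_n\le\frac{n-1}{4(n+1)}\Big(\frac n2\Big)^n\quad(n\ge5). \tag{11}$$

Define the lines

$$T_{n,\lambda}(w)=D_n-\lambda(w_n-w)-A_n\lambda^{-n}.$$

For $w<w_n$, we have $\psi_n(w)=\max_{\lambda>0}T_{n,\lambda}(w)$. The maximum occurs when

$$w_n-w=nA_n\lambda^{-n-1}. \tag{12}$$

By (1) and (3), budget $n$ always satisfies $D\ge T_{n,\lambda}(W)$ for every $\lambda>0$.

**Lemma 3.** *Suppose (12) holds with $\lambda\ge\lambda_n$. Then $(w,\psi_n(w))$ is a limit of pairs $(W,D)$ at budget $n$. This covers every $w\in[w_{n-1},w_n)$.*

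*Proof.* By Lemma 2, there are families in $[0,\lambda_n]$ with $K-\Omega\to A_n$. For every $z>0$, equation (3) gives

$$K-\Omega\le(z-1)\Omega+A_nz^{-n}.$$

Pass to the limit, and then let $z\to1$ from each side. It follows that $\Omega\to nA_n$ and $K\to(n+1)A_n$. Dilate by $1/\lambda$. The families now lie in $[0,1]$. Complete them to partitions and apply (1). The last assertion holds because $w_n-w_{n-1}=1/(n(n+1))\le nA_n\lambda_n^{-n-1}$ by (4). □

**Lemma 4.** *If $0<\lambda\le n-1$, then $D\ge T_{n,\lambda}(W)$ at every budget $N\ge n$.*

*Proof.* Fix the number $k$ of responses. Let $P$ range over the compact set of tuples $0\le u_1\le v_1\le\dots\le u_k\le v_k\le1$. For real $\nu\in[n,N]$, use $f(x)=\nu x^{\nu-1}$ to define

$$G(\nu,P)=D_\nu-\lambda w_\nu-\sum_i(\kappa-\lambda\omega)(u_i,v_i),\qquad M(\nu)=\min_PG(\nu,P).$$

Degenerate intervals contribute zero. Both functions are continuous. At budget $N$, equation (1) gives $D-\lambda W\ge M(N)$. Equation (3) gives $M(n)\ge T_{n,\lambda}(0)$. It remains to prove $M(N)\ge M(n)$.

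Fix $\nu>n$ and a minimizer $P$. Then $G(\nu,P)=\int_0^1f\phi$, where $\phi$ is defined as follows. Outside the intervals, it equals $\phi_0(x)=\log f(x)-\lambda x$. On an interval $[u,v]$, it equals the constant $\log\bar f-\lambda(u+v)/2$.

The function $\phi_0$ is increasing, since $\lambda\le\nu-1$. By Jensen's inequality, the constant on $[u,v]$ is at least the average of $\phi_0$ there, and hence at least $\phi_0(u)$. The endpoint $v$ can be moved to the left, so minimality makes (5) nonnegative. Thus

$$1+\frac{\lambda(v-u)}2\le\frac{-\log r}{1-r}\le1-\log r.$$

This says that the constant is at most $\phi_0(v)$. Therefore $\phi$ is nondecreasing.

Let a dot denote $\partial_\nu$ with $P$ fixed. We have $\int f\dot\phi=\int\dot f=0$. The function $\dot f=f\cdot(1/\nu+\log x)$ changes sign from negative to positive at $x_0=e^{-1/\nu}$. Hence

$$\dot G(\nu,P)=\int_0^1\dot f\,(\phi-\phi(x_0))\ge0.$$

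Consequently $M(\nu-\varepsilon)\le M(\nu)+o(\varepsilon)$ as $\varepsilon\downarrow0$. For any $\eta>0$, the minimum of $M(\nu)+\eta\nu$ on $[n,N]$ can therefore occur only at $n$. Let $\eta\to0$. □

**Lemma 5.** *At every budget $N\ge n+1$,*

$$D\ge D_n-(n-1/n)(w_n-W).$$

*Proof.* Apply Lemma 4 to $n+1$ with $\lambda=n-1/n$. It suffices to show

$$\log\Big(1+\frac1n\Big)-\frac1{n(n+1)}-\frac{n-1}{n(n+2)}\ge A_{n+1}\lambda^{-n-1}.$$

Since $\log(1+1/n)\ge2/(2n+1)$, the left side is at least

$$\frac{3n^2+n-1}{n(n+1)(n+2)(2n+1)}\ge\frac3{2(n+2)^2}.$$

By (11), the right side is below $0.07$ for $n=2$ and below $0.056$ for $n=3$. For $n\ge4$, it is at most $\frac14(2/3)^{n+1}$. The sequence $(n+2)^2(2/3)^{n+1}$ decreases for $n\ge4$ and starts below $6$. The required inequality follows in every case. □

*Proof of Theorem 1.* Suppose $W\ge w$ at budget $N$. Since $W<w_N$, we have $N\ge n$. Define $\lambda$ by (12). If $N=n$, or if $\lambda\le n-1$ and Lemma 4 applies, then

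$$D\ge T_{n,\lambda}(W)\ge T_{n,\lambda}(w)=\psi_n(w).$$

Otherwise $N\ge n+1$ and

$$D_n-\psi_n(w)=\frac{n+1}n\lambda(w_n-w)\ge(n-1/n)(w_n-w).$$

Lemma 5 then gives $D\ge\psi_n(w)$. For sharpness, apply Lemma 3 at win rates that decrease to $w$. The two closed forms follow from the equality cases of (4). □

## 3 The largest violation

Let $\Delta_n$ be the supremum of $\ell(W)-D$ over finite reference distributions at budget $n$.

**Theorem 2.** *For every $n\ge2$, a violation $D<\ell(W)$ at budget $n$ requires $W>w_{n-1}$, and*

$$\Delta_n=\max_{w_{n-1}\le w\le w_n}\big(\ell(w)-\psi_n(w)\big)\ge A_nL_n^{-n}.$$

*Moreover, $\Delta_n<\Delta_2$ for $n\ge3$. Thus every budget and every finite reference distribution satisfy*

$$W\le\ell^{-1}(D+\Delta_2),\qquad \Delta_2=\max_{0\le a\le1}\Big[\ell\Big(\frac23-\frac{a^3}6\Big)-D_2(1-a^2)\Big],$$

*and no smaller constant works.*

*Proof.* The slope of the chord of $\ell$ over $[w_{m-1},w_m]$ is

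$$s_m=m(m+1)(D_m-D_{m-1})\ge\frac{(m+1)(2m^2-4m+1)}{(2m-1)(m-1)}.$$

Here we used $\log(m/(m-1))\ge2/(2m-1)$. It follows that $s_m\ge m-1/m$ for $m\ge3$, and $s_m\ge m$ for $m\ge4$.

Suppose $3\le m<n$ and $W\in[w_{m-1},w_m]$. Lemma 5 and convexity give $D\ge\ell(W)$. Suppose instead that $n\ge3$ and $W\in[1/2,2/3]$. Since $\lambda_3\le2$, Lemma 4 gives

$$D\ge T_{3,\lambda_3}(W)=3D_3(W-1/2)\ge6D_2(W-1/2)\ge\ell(W).$$

This proves the first assertion for $n\ge3$. For $n=2$, it follows from $\ell(1/2)=0$.

Apply Lemma 3 with $\lambda=L_n\ge n>\lambda_n$. The tangent inequality $\ell(w)\ge D_n-L_n(w_n-w)$ gives $\Delta_n\ge A_nL_n^{-n}>0$. The formula for $\Delta_n$ now follows from $D\ge\psi_n(W)$ and Lemma 3. In particular,

$$\Delta_2\ge\frac{(4D_2)^3}{12}\Big(\frac49\Big)^2>0.0075.$$

For $n\ge5$, the chord bound $s_n\ge n$ and (11) give

$$\Delta_n\le A_nn^{-n}\le\frac{n-1}{n+1}\,2^{-n-2}\le\frac1{192}.$$

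For $n=3,4$, use $\ell-\psi_n\le\ell-T_{n,\lambda}$. The right side is convex, so only endpoints need checking. To six decimal places,

$$D_2=0.193147,\quad\ell(5/7)=0.316291,\quad D_3=0.431946,\quad\ell(7/9)=0.538477,\quad D_4=0.636294.$$

These values and (11) give the following upper bounds for $\ell-T_{n,\lambda}$.

| $n$ | interval | $\lambda$ | left endpoint | right endpoint |
|---|---|---|---|---|
| 3 | $[2/3,5/7]$ | 2.5 | −0.015 | −0.011 |
| 3 | $[5/7,3/4]$ | 3.2 | 0.0059 | 0.0072 |
| 4 | $[3/4,7/9]$ | 3.6 | −0.007 | −0.001 |
| 4 | $[7/9,4/5]$ | 4.4 | 0.00744 | 0.00748 |

Hence $\Delta_n<0.0075<\Delta_2$ for all $n\ge3$. The substitution $w=2/3-a^3/6$ gives the stated expression for $\Delta_2$. □

Numerically, $\Delta_2\approx0.00794$, with maximizer $a\approx0.36$. Because $\ell$ is convex, the corrected bound also holds when $W$ and $D$ are averaged over prompts.

## 4 Large budgets and small reference probabilities

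Let $\Delta_n(\delta)$ be the supremum of $\ell(W)-D$ at budget $n$ under the cap $\max_ip_i\le\delta$. Put

$$x_n=\frac{n-1}{2L_n}=\frac{n^2}{2(n+1)^2}.$$

**Theorem 3.** *As $n\to\infty$,*

$$A_n\sim\frac5{2n^2}\Big(\frac{n-1}2\Big)^n,\qquad\Delta_n\sim\frac5{2e^2\,n^2\,2^n}.$$

*For fixed $n$, as $\delta\to0$,*

$$\Delta_2(\delta)\sim\frac{\delta^2}{12}\log\frac1\delta,\qquad\Delta_n(\delta)\sim\frac{n(n-1)}{24(n-2)}\,x_n^{n-2}\,\delta^2\quad(n\ge3).$$

*Proof.* Set $\lambda=(n-1)/2$, and call $\kappa-\lambda\omega$ the gain of an interval. By (3), the first claim says that the supremum of the total gain is asymptotic to $5/(2n^2)$.

Write $[u,v]=[ce^{-t},ce^t]$, $y=nt$ and $q=v^n-u^n$. The gain is $q(\lambda\omega_t/m_t)(R_t-c)$. The error in (9) is $O(y^6)$, because $(\xi-\xi^{-1})/2-\log\xi\le(\xi-1)^3/6$. For $y\le1$, equations (7) and (9) therefore give

$$\frac{\lambda\omega_t}{m_t}=\frac{y^2}6\big(1+O(y^2+1/n)\big),\qquad R_t=1-\frac{y^2}{30}\big(1+O(y^2+1/n)\big). \tag{13}$$

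For the lower bound, fix $S>1$. Lay adjacent intervals leftward from $1-1/(Sn)$ until they pass $1-S/n$, choosing $y^2=15(1-v)$ for each. Their lengths are $O(n^{-3/2})$. By (13), each has gain $(1+o(1))\frac54\int_u^v(1-x)^2f$, uniformly. The total is asymptotic to

$$\frac5{4n^2}\int_{1/S}^Ss^2e^{-s}\,ds.$$

Let $S\to\infty$.

For the upper bound, we may assume that every interval has positive gain and lies in $[0,\lambda_n/\lambda]$. Note that $\lambda_n/\lambda\to1$. The intervals with $v\le1-n^{-1/2}$ contribute at most $D_ne^{-\sqrt n}$.

We claim that $y\to0$ uniformly over the remaining intervals. With $h$ and $r$ as in (5),

$$\kappa/q\le-\log r\le\log(1+nh),\qquad\omega/q\ge v(h/2-1/n).$$

The second bound holds because the $f$-weighted mean of $[u,v]$ is at least $nv/(n+1)$. Positive gain thus forces $nh=O(1)$. For large $n$, it follows that $u>0$ and $y=O(1)$, and also $c\to1$. If $y\to y_0>0$ along a sequence, then (7) and (8) give

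$$R_t\to\frac{\sum_j\big(2a_j/(1+a_j)-\log(1+a_j)\big)}{\sum_ja_j/(1+a_j)}<1,\qquad a_j=\frac{y_0^2}{\pi^2j^2}.$$

This contradicts $R_t>c$ and proves the claim.

Now (13) shows that $c<1$. Maximizing over $y$ bounds each remaining gain by $(1+o(1))\frac54q(1-c)^2$. These intervals have length $o(1/n)$, so their total gain is at most

$$(1+o(1))\,\frac54\int_0^1(1-x)^2f\,dx+o(n^{-2})=(1+o(1))\frac5{2n^2}.$$

This proves the formula for $A_n$.

Next consider a violation at budget $n\ge5$. Theorem 2, the bound $s_n\ge n$, and (3) give

$$n\Omega\le D_n-\ell(W)<K\le\tfrac34n\Omega+A_n(3n/4)^{-n}.$$

Hence $\Omega<(2/3)^n/n$ by (11). Since $\ell''=O(n^2)$ on $[w_{n-1},w_n]$, we get $\ell'(W)=L_n(1-o(1/n))$. Convexity yields

$$\ell(W)-D\le K-\ell'(W)\Omega\le A_n\ell'(W)^{-n}=(1+o(1))A_nL_n^{-n}.$$

Theorem 2 supplies the matching lower bound. Thus $\Delta_n\sim5x_n^n/(2n^2)$, and $x_n^n\sim e^{-2}2^{-n}$.

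Finally, fix $n$ and impose the cap. Since $\omega(u,v)\le(v-u)^3\max_{[0,1]}f'/12$, we have $\Omega=O(\delta^2)$. Therefore

$$\ell(W)-D=K-L_n\Omega+O(\delta^4).$$

The intervals with $u<\delta$ lie in $[0,2\delta]$ and contribute $O(\delta^n)$. For every other interval, Taylor expansion about the midpoint gives

$$\kappa-L_n\omega=\frac{(v-u)^2}{24}\int_u^v\rho\,dx+O\Big(\delta^3\int_u^vx^{n-4}\,dx\Big),$$

where

$$\rho=\frac{f'^2}f-2L_nf'=n(n-1)^2x^{n-3}\Big(1-\frac x{x_n}\Big).$$

The errors sum to $O(\delta^2)$ for $n=2$ and to $o(\delta^2)$ for $n\ge3$. The main terms sum to at most $(\delta^2/24)\int_\delta^{x_n}\rho$. Intervals of length $\delta$ up to $\delta\lfloor x_n/\delta\rfloor$, followed by sufficiently short intervals, attain this value to within $O(\delta^3)$. The integral is asymptotic to $2\log(1/\delta)$ for $n=2$. For $n\ge3$, it tends to $n(n-1)x_n^{n-2}/(n-2)$. □

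## 5 Scope and verification

Theorem 1 describes the frontier over all integer budgets for a single prompt. Its values are infima, and attainment by a finite distribution is not claimed. For a prescribed budget $n$, sharpness of $\psi_n$ is proved only on the range in Lemma 3.

No closed form for $A_n$ is claimed when $n\ge4$. The constant is determined by (2), bounded by (4), and evaluated asymptotically in Theorem 3. By Lemma 2 and continuity, it is also the limit of longest-path problems whose vertices form increasingly fine grids in $[0,\lambda_n]$.

The finite checks in Lemmas 2 and 5 and Theorem 2 use only arithmetic and values of elementary functions. The approximation $\Delta_2\approx0.00794$ plays no part in the proofs.

## 6 Prior work

The closest work is Goyal's note [4]. Its counterexamples at every budget consist of one low-reward response followed by a fine partition. Lemma 2 shows that this shape is asymptotically optimal as the partition is refined, for $n=2,3$ and a suitable mass of the first response. The lower bound in Theorem 3 uses many intervals instead. The representation by uniform quantiles and the bounds $D\le D_n$ and $W\le w_n$ are in [2].

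Gui, Gârbacea and Veitch [6] found the optimal tradeoff over all policies for continuous rewards, given by an exponential tilt of the reward quantile. That frontier lies below the present one at, for example, $w=2/3$. There it requires divergence about $0.173$, whereas $\psi_3(2/3)\approx0.242$. Sriraman and Block [8] study win-rate regret, and Abdaljalil, Serpedin and Kurban [1] study selection with discrete scores. I know of no earlier determination of the curve in Theorem 1.

Several tools are standard. For $n=2$, the mean $\bar f$ is twice the midpoint of the interval. Problem (2) is then a persuasion problem with a concave–convex payoff, for which pooling on one side of a cutoff is known to be optimal [7]. Lemma 4 uses an envelope argument in the manner of Danskin [3]. The expansions in Section 4 follow the high-resolution method of quantization theory [5].

## 7 Research process and AI disclosure

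An AI system developed the results and wrote this note. The proofs have not been formalized or refereed, and the decimal values have not been checked by software.
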